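# On the convergence rate of sparse grid regression on convex and curved domains

Claude

*Autonomous unpublished manuscript*

**Abstract** For data which fill an axis-parallel cube, sparse grid regression converges at a rate in which the dimension enters only through logarithms. It has been unclear how much of this survives on a ball, a simplex or a rotated cube.

We determine, up to logarithmic factors, the minimax rates for functions of dominating mixed smoothness on every convex domain, for noisy and noiseless data, in the mean square and in the maximum norm. They are given by the masses of axis-parallel boxes, and regularized sparse grid least squares attains them without knowing the domain. The cube turns out to be exceptional. For every bounded density with compact support and almost every orientation of the axes, the curse of dimensionality returns in the maximum norm and, for noiseless data, in the mean square. Finally, we give an explicit sampling distribution which restores the exponents of the cube on every convex body.

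## 1 Introduction

In function regression, an unknown function $g$ of $m$ variables has to be recovered from $n$ values, possibly perturbed by noise of variance $\sigma^2$, at points drawn from a distribution $\rho$. Sparse grid methods [6, 14] scale the data into the unit cube and fit a function from a space of dimension $\mathcal O(2^kk^{m-1})$. A full grid of the same level $k$ would have about $2^{km}$ points.

Bohn [5] justified this approach for the uniform distribution on the cube, building on [7]. For mixed smoothness $s\le2$, he obtained squared errors of order $n^{-2s/(2s+1)}$ with noise and $n^{-2s}$ without noise, up to logarithms. He asked about regularization, higher order splines and the comparison with other algorithms. The noisy rate is classical in statistics [22]. The noiseless theory has since been developed much further on cubes and tori, see [1, 12, 17] and the survey [20].

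Dependent variables, however, need not fill a cube. For isotropic Sobolev spaces this does not matter, since random points give the same rate on all convex bodies [18]. For polynomials of given total degree, the influence of the boundary is studied in [10, 11]. For hyperbolic cross polynomials, [2] treats domains which are unions of axis-parallel boxes of a fixed volume, and this excludes balls and simplices. General results for kernel spaces either assume an embedding inequality [13] or sample from a density defined by the spectral data of the kernel on the domain [3, 19]. To our knowledge, the noiseless rate and the maximum norm rate for mixed smoothness were unknown even on a disc.

In this paper, we determine these rates for all convex domains. Let $\Phi(v)$ be the smallest mass of an axis-parallel box of volume about $v$ whose center lies in the domain. We show that $\Phi$ determines the optimal errors up to logarithms. If $\Phi(v)$ is of order $v^\kappa$, the squared errors in the mean square and in the maximum norm are

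$$
r_2(\kappa)=n^{-1-\frac{2s-1}{\kappa}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s}{2s+1}},\qquad
r_\infty(\kappa)=n^{-\frac{2s-1}{\kappa}}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{2s-1}{2s-1+\kappa}}. \tag{1}
$$

Here $\kappa=1$ for the cube, $\kappa=(m+1)/2$ for the ball, and $\kappa=m$ for the standard simplex and for almost every rotated cube. Regularized sparse grid least squares attains (1), and no algorithm does better. The exponent of the ball is the best possible one for any bounded density in generic position. If the points may be chosen, a simple distribution, independent of $n$ and $s$, restores the exponents for $\kappa=1$.

The main step is a pointwise formula for the regularized Christoffel function, whose asymptotics at fixed interior points were studied in [23]. Near a slanted boundary there is no tensor product structure to work with. We replace it by a product of random one-sided differences, one for each anisotropic grid, which stays inside the domain by convexity. This resembles the Boolean sums of [9]. To prevent exponential growth of the product, we use polynomials with a prescribed zero and maximum modulus close to one, as in the problem of Halász treated in [21]. The passage from Christoffel functions to error bounds follows the known lines of [3, 7].

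Section 2 states the regression problem, and section 3 introduces the grids and the data distributions. Section 4 contains the error analysis and our main results. We compute examples in section 5 and conclude in section 6.

## 2 Regularized least-squares regression

Let $m\ge2$, $s>1/2$ and $\omega(\xi):=\prod_{i=1}^m(1+|\xi_i|)$. The space $H=H^s_{\rm mix}([0,1]^m)$ consists of the restrictions of functions on $\mathbb R^m$ with finite norm $\|\omega^s\hat f\|_{L_2}$. It carries the quotient norm and embeds into a Hölder space $C^\gamma$ for some $\gamma\in(0,1)$.

A *design* is a probability measure $\rho$ on $[0,1]^m$, and $\Omega$ denotes its support. We observe

$$\mathcal Z=(t_i,y_i)_{i=1}^n,\qquad y_i=g(t_i)+\varepsilon_i,$$

where $n\geq3$ and all $t_i\sim\rho$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ are independent. The noise level $\sigma\in[0,1]$ may depend on $n$. We write

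$$\|f\|_\rho^2=\int f^2\,d\rho,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(t_i)^2,\qquad \|f\|_\Omega=\sup_\Omega|f|.$$

The minimax errors are

$$R_2:=\inf_{\tilde f}\sup_{\|g\|_H\le1}\mathbb E\|\tilde f-g\|_\rho^2,\qquad R_\infty:=\inf_{\tilde f}\sup_{\|g\|_H\le1}\mathbb E\|\tilde f-g\|_\Omega^2 .$$

The infima run over all estimators, including nonlinear ones which know $\rho$.

For a finite-dimensional search space $V_k\subset H$ and $\lambda>0$, we consider

$$f_{\mathcal Z}:=\arg\min_{h\in V_k}\ \frac1n\sum_{i=1}^n(h(t_i)-y_i)^2+\lambda\|h\|_H^2. \tag{2}$$

Its coefficients solve a positive definite linear system. We set $\|f\|_{n,\lambda}^2:=\|f\|_n^2+\lambda\|f\|_H^2$ and define $\|f\|_{\rho,\lambda}$ in the same way.

We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le C\log(n)^Cb$. The two-sided versions are $\sim$ and $\approx$. Constants may depend on $m$, $s$ and the spline degree below, but never on $n$ or $\sigma$. Further dependencies are stated where they occur.

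## 3 Sparse grids and convex designs

Fix an integer $p>s-1/2$. Consider the $C^{p-1}$ splines of degree $p$ on $[0,1]$ with mesh width $2^{-l}$. Let $W_0$ be the space of level $0$, and let $W_l$ be the $L_2$-orthogonal complement of level $l-1$ in level $l$. For $p=1$ these are the piecewise linear prewavelet spaces. The sparse grid space of level $k\geq1$ is

$$V_k:=\bigoplus_{|\mathbf l|_1\le k}W_{l_1}\otimes\dots\otimes W_{l_m},\qquad N_k:=\dim V_k\sim2^kk^{m-1}.$$

The components $f_{\mathbf l}$ of $f\in H$ satisfy the norm equivalence $\|f\|_H^2\sim\sum_{\mathbf l}2^{2s|\mathbf l|_1}\|f_{\mathbf l}\|_{L_2}^2$, see [8, 15]. Also $\|f_{\mathbf l}\|_{L_\infty}\lesssim2^{|\mathbf l|_1/2}\|f_{\mathbf l}\|_{L_2}$. Hence the $L_2$ projection $Q_k$ onto $V_k$ fulfills

$$\|Q_kf\|_H\lesssim\|f\|_H,\quad \|f-Q_kf\|_{L_2}^2\lesssim2^{-2sk}\|f\|_H^2,\quad \|f-Q_kf\|_{L_\infty}^2\lesssim2^{-(2s-1)k}k^{m-1}\|f\|_H^2. \tag{3}$$

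A *box* is a set $B=\prod_i[-b_i,b_i]$ with $0<b_i\le1$. Its *size* is $v(B):=b_1\cdots b_m$. For $t\in\Omega$ and $0<v\le1$ we define

$$\Phi_t(v):=\inf_{v(B)\ge v}\rho(t+B),\qquad \Phi(v):=\inf_{t\in\Omega}\Phi_t(v).$$

Fix a smooth function $0\le\psi\le1$ which is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. By scaling, the bump $\psi_{t,B}(x):=\prod_i\psi((x_i-t_i)/b_i)$ satisfies

$$\|\psi_{t,B}\|_H^2\lesssim v(B)^{1-2s}. \tag{4}$$

We call $\rho$ a *convex design* if it is the image of the uniform distribution on a convex body $K\subset\mathbb R^d$ under a nonconstant affine map $A$. This includes uniform distributions on convex sets of any dimension, as well as linear mixtures of $d$ independent uniform variables. For convex designs, constants may depend on $d$ and on a lower bound for the diameter of $\Omega$, but on nothing else about $K$ or $A$. Lebesgue measure is denoted by $|\cdot|$.

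**Lemma 1.** *For a convex design, $t\in\Omega$, a box $B$ and $0<\theta\le1$, we have*

$$\theta^d\rho(t+B)\le\rho(t+\theta B)\lesssim\theta\,\rho(t+B).$$

*Moreover, some coordinate has a density which is $\lesssim1$ everywhere and $\gtrsim1$ on an interval of length $\gtrsim1$.*

*Proof.* Translate $K$ so that $0\in K$ and $Az=t+Lz$ with $L$ linear. Put $C_B:=\{z\in K:Lz\in B\}$. The first inequality follows from $\theta C_B\subset C_{\theta B}$.

Suppose a linear function has a range of length $\ell$ on a convex body in $\mathbb R^d$. The body contains the cones which join its largest section to a minimizer and to a maximizer of the function. So the density of the function is at most $d/\ell$, and it is at least $4^{1-d}/\ell$ on the middle half of the range. For the coordinate with the longest range $\delta$ on $\Omega$, this is the last assertion.

Finally, $\max_i|(Lz)_i|/b_i$ takes the value $\delta/2$ at some point of $K$, and this point lies in $C_B$. Hence one of the functions $(Lz)_i/b_i$ has density at most $2d/\delta$ on $C_B$. This gives the second inequality. □

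## 4 Error analysis

We first reduce the error of (2), for any design, to a pointwise inequality. We then prove this inequality for convex and for smooth designs, and finally turn to the choice of the sampling distribution.

### 4.1 Well-posedness and error decay

The regularized counterpart of the quantity $S$ in [5] is

$$S(t,\lambda):=\sup_{0\ne f\in H}\frac{f(t)^2}{\|f\|_{\rho,\lambda}^2},\qquad S(\lambda):=\sup_{t\in\Omega}S(t,\lambda).$$

It is nonincreasing in $\lambda$, and $(1+\lambda)^{-1}\lesssim S(t,\lambda)\lesssim\lambda^{-1}$.

**Theorem 1 (Well-posedness).** *There is a constant $c_0>0$ with the following property. If*

$$\lambda_*\ge n^{-2s}\quad\text{and}\quad S(\lambda_*)\le c_0\frac{n}{\log n}, \tag{5}$$

*then, outside an event of probability $\lesssim n^{-4s}$, all $f\in H$ satisfy $\|f\|_{\rho,\lambda_*}\lesssim\|f\|_{n,\lambda_*}$.*

*Proof.* We use the matrix Chernoff bound [27]: if $X_i$ are independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le R$ and $\sum\mathbb EX_i=I$, then $\lambda_{\min}(\sum X_i)\le\frac12$ has probability at most $De^{-1/(8R)}$.

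By (3), there is a level $l\lesssim\log n$ with $\|f-Q_lf\|_{L_\infty}^2\le n^{-2s}\|f\|_H^2$. Let $X_i$ represent the form $\frac1n(h(t_i)^2+\lambda_*\|h\|_H^2)$ in a $\|\cdot\|_{\rho,\lambda_*}$-orthonormal basis of $V_l$. We can take $R=(S(\lambda_*)+1)/n$ and $D=N_l\le n^C$. For small $c_0$, this proves the assertion on $V_l$. It extends to $H$ because $Q_l$ is bounded on $H$ and $\lambda_*\ge n^{-2s}$. □

From now on, the level in (2) is assumed to satisfy

$$2^{-(2s-1)k}k^{m-1}\le\lambda. \tag{6}$$

If $\rho$ has a bounded Lebesgue density, the weaker condition $2^{-2sk}\le\lambda$ suffices, with constants depending on the density bound. In both cases, (3) gives $\|g-Q_kg\|_\rho^2\lesssim\lambda$ for $\|g\|_H\le1$, and this is all we use.

**Theorem 2 (Expected regression error).** *Let $\|g\|_H\le1$ and $n^{-2s}\le\lambda\le1$. If $\lambda_*\ge\lambda$ satisfies (5), then*

$$\mathbb E\|f_{\mathcal Z}-g\|_\rho^2\lesssim\lambda_*\Big(1+\frac{\sigma^2\log(n)^{m-1}}{n\lambda^{1+1/(2s)}}\Big),\qquad
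\mathbb E\|f_{\mathcal Z}-g\|_\Omega^2\lesssim\lambda_*S(\lambda_*)\Big(1+\frac{\sigma^2\log n}{n\lambda}\Big).$$

*Proof.* Write $f_{\mathcal Z}=f_0+f_\varepsilon$, where $f_0$ solves (2) for noiseless data. Comparison with $Q_kg$ gives

$$\|f_0-g\|_{n,\lambda}^2\lesssim\|g-Q_kg\|_n^2+\lambda .$$

The right-hand side is $\lesssim1$, and its expectation is $\lesssim\lambda$.

Let $(u_j)$ be a $\|\cdot\|_{n,\lambda}$-orthonormal basis of $V_k$. Then

$$f_\varepsilon=\sum_j\Big(\frac1n\sum_i\varepsilon_iu_j(t_i)\Big)u_j,\qquad \mathbb E_\varepsilon\|f_\varepsilon\|_{n,\lambda}^2=\frac{\sigma^2}n\sum_j\|u_j\|_n^2\le\sigma^2 .$$

Split the sample vector of each $u_j$ into its $\|\cdot\|_n$-orthogonal projection onto the samples of $V_l$ and a remainder. By Bessel's inequality, the projections contribute at most $N_l$ to $\sum_j\|u_j\|_n^2$. By (3), the remainders contribute at most

$$\sup_t\sum_j(u_j-Q_lu_j)(t)^2\lesssim\lambda^{-1}2^{-(2s-1)l}l^{m-1}.$$

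Choosing $2^{-2sl}\sim\lambda$, we obtain

$$\mathbb E\|f_{\mathcal Z}-g\|_{n,\lambda}^2\lesssim\lambda+\frac{\sigma^2}n\lambda^{-1/(2s)}\log(n)^{m-1}. \tag{7}$$

For any sample points, $\mathbb E_\varepsilon\|f_{\mathcal Z}-g\|_H^2\lesssim1/\lambda\le n^{2s}$. So the exceptional event of theorem 1 contributes $\lesssim n^{-2s}$, which both asserted bounds absorb. Outside this event, all $f\in H$ satisfy

$$\|f\|_\rho^2\lesssim\frac{\lambda_*}\lambda\|f\|_{n,\lambda}^2,\qquad \|f\|_\Omega^2\lesssim\frac{\lambda_*S(\lambda_*)}\lambda\|f\|_{n,\lambda}^2 .$$

Together with (7), this proves the first assertion. It also proves the second one for $f_0-g$. For $t\in\Omega$, the variable $f_\varepsilon(t)$ is Gaussian with variance at most

$$\frac{\sigma^2}n\sum_ju_j(t)^2\lesssim\frac{\sigma^2}{n\lambda}\lambda_*S(\lambda_*).$$

Taking the maximum over an $n^{-2s/\gamma}$-net of $\Omega$ costs a factor $\lesssim\log n$. By Hölder continuity, passing from the net to $\Omega$ adds $\lesssim n^{-4s}\mathbb E_\varepsilon\|f_\varepsilon\|_H^2\le n^{-2s}$. □

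**Corollary 1 (Rates from a pointwise inequality).** *Let $\Psi:(0,1]\to(0,1]$ be nondecreasing, with $\Psi(v)\lesssim v$ and $\Psi(\theta v)\lesssim\theta^{1/m}\Psi(v)$ for $0<\theta\le1$. Assume that, for some $\beta\geq0$,*

$$f(t)^2\lesssim\log(e/v)^\beta\Big(\frac{\|f\|_\rho^2}{\Psi(v)}+v^{2s-1}\|f\|_H^2\Big) \tag{8}$$

*for all $f\in H$, $t\in\Omega$ and $0<v\le1$. Define*

$$v_{n,\sigma}:=\sup\{v\in(0,1]:n\Psi(v)\le1+\sigma^2v^{1-2s}\}. \tag{9}$$

*Then, with constants depending on those in the assumptions,*

$$
\begin{aligned}
\mathbb E\|f_{\mathcal Z}-g\|_\rho^2&\lessapprox\frac{v_{n,0}^{2s-1}}n+\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}}&&\text{for }\lambda=\max\Big\{\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}},n^{-2s}\Big\},\\
\mathbb E\|f_{\mathcal Z}-g\|_\Omega^2&\lessapprox v_{n,\sigma}^{2s-1}&&\text{for }\lambda=\max\Big\{\frac{\sigma^2}n,n^{-2s}\Big\},
\end{aligned}\tag{10}
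$$

*uniformly over $\|g\|_H\le1$. If $\Psi(v)\sim v^\kappa$, these are the rates (1).*

*Proof.* Put $u:=v_{n,\sigma}$, and note that $u\gtrsim1/n$. Let $\ell:=C\log(n)^C$ with a large $C$, and set

$$M:=\frac n{1+\sigma^2u^{1-2s}},\qquad\lambda_*:=\frac{\ell^{2s}u^{2s-1}}M=\ell^{2s}\,\frac{u^{2s-1}+\sigma^2}n .$$

If $\ell u\le1$, then (9) gives $\Psi(2u)\gtrsim1/M$, and so $\Psi(\ell u)\gtrsim\ell^{1/m}/M$. Now (8) with $v=\ell u$ yields $S(\lambda_*)\lesssim\log(n)^\beta\ell^{-1/m}M$. If $\ell u>1$, then $S(\lambda_*)\lesssim1/\lambda_*\le M/\ell$.

In both cases, for large $C$, condition (5) holds, $\lambda_*\ge\sigma^2/n$ and $\lambda_*S(\lambda_*)\lessapprox u^{2s-1}$. Theorem 2 gives the second bound. For the first one, construct $\lambda_*$ with $\sigma=0$ and apply theorem 2 with $\max\{\lambda,\lambda_*\}$. □

*Remark 1.* A weight $0\le w\le1$ may be inserted in the sum in (2), in $\|\cdot\|_n$ and $\|\cdot\|_\rho$, and in front of $f(t)^2$ in (8) and in the definition of $S$. The proofs of the mean square bounds are unchanged.

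For lower bounds we use standard testing arguments, see [28, chapter 2].

**Lemma 2.** *The following holds for every design.*

1. *Let $\|f\|_H\le1$, and let $n\rho(\{f\ne0\})\le1$ or $n\|f\|_\rho^2\le\sigma^2$. Then $R_2\gtrsim\|f\|_\rho^2$ and $R_\infty\gtrsim\|f\|_\Omega^2$.*
2. *Let $t\in\Omega$ and $v=v(B)$. If $n\rho(t+B)\le\max\{1,\sigma^2v^{1-2s}\}$, then $R_\infty\gtrsim v^{2s-1}$. If $n\rho(t+B)\le1$, then $R_2\gtrsim v^{2s-1}\rho(t+\frac12B)$.*
3. *If some coordinate has a density bounded above and below on an interval, then $R_2\gtrsim(\sigma^2/n)^{2s/(2s+1)}$. The constant depends on these bounds and on the length of the interval.*

*Proof.* In 1, the laws of the data for $g=0$ and $g=f$ have total variation distance at most $3/4$. In the first case, all points miss $\{f\neq0\}$ with probability at least $1/4$. In the second case, the Kullback–Leibler divergence is at most $1/2$. So every estimator has expected squared error at least $\|f\|^2/16$ for one of the two functions, in either norm.

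For 2, take $f=cv^{s-1/2}\psi_{t,B}$ and use (4).

For 3, let $\sigma>0$ and place $J\sim(n/\sigma^2)^{1/(2s+1)}$ disjoint univariate bumps of height $cJ^{-s}$ in the interval. All their signed sums lie in the unit ball of $H$. Changing one sign gives a divergence $\lesssim c^2nJ^{-2s-1}/\sigma^2$. Assouad's lemma yields $R_2\gtrsim J^{-2s}$. □

### 4.2 Application to convex designs

To prove (8), we approximate $f(t)$ by an integral over the domain. The error is small if the error functional nearly annihilates the frequencies of a hyperbolic cross.

**Lemma 3.** *Let $0<v\le1$, and let $\nu$ be a finite signed measure on $[0,1]^m$ with $|\hat\nu(\xi)|\lesssim\min\{1,v\omega(\xi)\}^s$. Then*

$$\Big|\int f\,d\nu\Big|\lesssim E_v(f):=\log(e/v)^{\frac{m-1}2}\,v^{s-\frac12}\|f\|_H .$$

*Proof.* Extend $f$ to $\mathbb R^m$ with the same norm. By Fourier inversion and the Cauchy–Schwarz inequality, the square of the left-hand side is $\lesssim\|f\|_H^2\int\min\{\omega^{-2s},v^{2s}\}\,d\xi$. Now use $|\{\omega\le R\}|\lesssim R\log(eR)^{m-1}$ for $R=2^j/v$ and sum over $j\ge0$. □

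The next lemma is the core of the argument. We will apply it with $q$ of order $\log(n)^{m-1}$, so it is essential that the $L_2$ bound is polynomial in $q$. We write $\Delta_yF:=F-F(\cdot+y)$.

**Lemma 4.** *Let $C_1,\dots,C_q$ be convex bodies with $0\in C_j\subset K\subset\mathbb R^d$, where $K$ is a convex body. There are independent random vectors $Y_j\in C_j/q$ and a function $\mu$ supported in $K$ such that*

$$\mathbb E\,(\Delta_{Y_1}\cdots\Delta_{Y_q}F)(0)=F(0)-\int_KF\mu\,dz \tag{11}$$

*for all continuous $F$. With $\hat\mu(\eta)=\int e^{i\eta\cdot z}\mu(z)\,dz$, we have*

$$\|\mu\|_{L_1}\le2^q,\qquad\|\mu\|_{L_2}^2\le\frac{e^44^dq^{3d+2}}{\min_j|C_j|},\qquad|1-\hat\mu(\eta)|\le e^2\prod_{j=1}^q\min\Big\{1,\sup_{z\in C_j}|\eta\cdot z|\Big\}.$$

*Proof.* Let $G$ be geometrically distributed on $\{1,2,\dots\}$ with success probability $\delta:=1/(2q)$. For complex $\zeta$ with $|\zeta|=1$,

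$$|1-\mathbb E\zeta^G|^2=\frac{|1-\zeta|^2}{|1-(1-\delta)\zeta|^2}=\frac{|1-\zeta|^2}{\delta^2+(1-\delta)|1-\zeta|^2}\le\frac1{1-\delta}.$$

Put $G':=\min\{G,4q^2\}$. Since $\mathbb P[G\ne G']\le e^{-2q}$, we get

$$|1-\mathbb E\zeta^{G'}|\le1+2/q. \tag{12}$$

Let $Y_j:=G_j'Z_j/(4q^3)$, where the $G_j'$ are copies of $G'$, the $Z_j$ are uniform on $C_j$, and all of them are independent. Then $Y_j\in C_j/q$. Its density $\mu_j$ is at most $(4q^3)^d/|C_j|$, and hence so is $\|\mu_j\|_{L_2}^2$. Conditioning on $Z_j$, we obtain from (12) and from $|1-e^{ix}|\le|x|$ that

$$|1-\hat\mu_j(\eta)|\le(1+2/q)\min\Big\{1,\sup_{z\in C_j}|\eta\cdot z|\Big\}. \tag{13}$$

Define $\mu$ by $\delta_0-\mu=(\delta_0-\mu_1)*\dots*(\delta_0-\mu_q)$, where $\delta_0$ is the Dirac measure. By convexity, every partial sum of the $Y_j$ lies in $K$. This gives the support property, (11) and the $L_1$ bound. The last bound follows from (13). Finally,

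$$\hat\mu=\sum_{j=1}^q\hat\mu_j\prod_{i<j}(1-\hat\mu_i),$$

and each product has modulus at most $e^2$. Plancherel's theorem yields $\|\mu\|_{L_2}\le e^2\sum_j\|\mu_j\|_{L_2}$. □

We call a finite family $\mathcal B$ of boxes *$v$-admissible* if $2B$ contains a member of $\mathcal B$ for every box $B$ of size $v$.

**Lemma 5.** *Let $\rho$ be a convex design, $t\in\Omega$, and let $\mathcal B$ be $v$-admissible. Put $q:=\lceil ms\rceil\,\#\mathcal B$. There is a function $\mu$ on $K$ with*

$$\Big|f(t)-\int_Kf(Az)\mu(z)\,dz\Big|\lesssim E_v(f)\quad\text{for all }f\in H,$$

$$\|\mu\|_{L_1}\le2^q,\qquad|K|\,\|\mu\|_{L_2}^2\lesssim\frac{q^{3d+2}}{\min_{B\in\mathcal B}\rho(t+B)}.$$

*Proof.* As in lemma 1, let $0\in K$ and $Az=t+Lz$. Apply lemma 4 to the sets $C_B$, $B\in\mathcal B$, each repeated $\lceil ms\rceil$ times. Since $|C_B|=|K|\rho(t+B)$, the norm bounds follow.

Let $\nu$ be the image of $\delta_0-\mu$ under $A$. Then $|\hat\nu(\xi)|=|1-\hat\mu(L^T\xi)|\le e^2$. If $v\omega(\xi)\le1$, consider the box with

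$$b_i=\frac{(v\omega(\xi))^{1/m}}{1+|\xi_i|}.$$

It has size $v$, so its double contains some $B\in\mathcal B$. On $C_B$ we then have $|\xi\cdot Lz|\le2m(v\omega(\xi))^{1/m}$. The $\lceil ms\rceil$ factors belonging to $B$ give $|\hat\nu(\xi)|\lesssim(v\omega(\xi))^s$, and lemma 3 applies. □

**Theorem 3 (Box formula).** *Let $\rho$ be a convex design and $\beta:=(3d+2)(m-1)$. For all $f\in H$, $t\in\Omega$ and $0<v\le1$,*

$$f(t)^2\lesssim\log(e/v)^\beta\Big(\frac{\|f\|_\rho^2}{\Phi_t(v)}+v^{2s-1}\|f\|_H^2\Big). \tag{14}$$

*Furthermore, for $0<\lambda\le1$ and $D(t,\lambda):=\inf_B\big(\rho(t+B)+\lambda v(B)^{1-2s}\big)$,*

$$\frac1{D(t,\lambda)}\lesssim S(t,\lambda)\lesssim\frac{\log(e/\lambda)^\beta}{D(t,\lambda)}. \tag{15}$$

*Proof.* Let $\mathcal B$ consist of the boxes whose $b_i$ are powers of two and whose size lies in $[v,2^mv]$. Rounding the sides up shows that $\mathcal B$ is $v$-admissible, and $\#\mathcal B\lesssim\log(e/v)^{m-1}$. Lemma 5 and the Cauchy–Schwarz inequality give (14).

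The lower bound in (15) follows by testing with $\psi_{t,B}$. For the upper bound, write $D=D(t,\lambda)$ and note that $D\le2$. If $D\le2\lambda$, use $S(t,\lambda)\lesssim1/\lambda$. Otherwise define $v$ by $v^{2s-1}=2\lambda/D\in[\lambda,1)$. Then $\Phi_t(v)\ge D/2$, and (14) completes the proof. □

We can now state our main result.

**Corollary 2 (Optimal convergence rate for convex designs).** *Let $\rho$ be a convex design, and define $v_{n,\sigma}$ by (9) with $\Psi=\Phi$. For all $n\ge3$ and $0\le\sigma\le1$,*

$$R_2\approx\frac{v_{n,0}^{2s-1}}n+\Big(\frac{\sigma^2}n\Big)^{\frac{2s}{2s+1}},\qquad R_\infty\approx v_{n,\sigma}^{2s-1}.$$

*The lower bounds hold without logarithmic factors. The upper bounds are attained by (2) with the parameters in (6) and (10), which do not depend on $\rho$.*

*Proof.* By lemma 1 and theorem 3, $\Psi=\Phi$ satisfies the assumptions of corollary 1. This gives the upper bounds.

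Choose $v\ge v_{n,\sigma}/2$ from the set in (9), and then $t\in\Omega$ and a box $B$ of size $v$ with $\rho(t+B)\le2\Phi(v)$. By lemma 1, shrinking $B$ by a constant factor reduces this mass to at most $\Phi(v)/2$. Part 2 of lemma 2 gives the lower bound for $R_\infty$.

The same construction with $v_{n,0}$ gives a box of size $\gtrsim v_{n,0}$ and mass at most $1/n$. Replace all $b_i$ by $\min\{2b_i,1\}$ for as long as the mass stays at most $1/n$. This process ends, since the largest box has mass one. By lemma 1, the final box satisfies $\rho(t+\frac12B)\ge4^{-d}/n$. Parts 2 and 3 of lemma 2 now give the two terms of the lower bound for $R_2$. □

### 4.3 Application to curved domains and manifolds

We call $\rho$ a *smooth design of dimension $d\geq1$* if $\Omega$ is a compact $d$-dimensional $C^\infty$ submanifold, possibly with boundary, and the density of $\rho$ with respect to its volume is bounded above and below. For $d=m$, this covers all smoothly bounded domains, convex or not. In this subsection, constants may depend on $\rho$.

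**Theorem 4 (Smooth designs).** *A smooth design of dimension $d$ satisfies (8) with $\Psi(v)=v^{(d+1)/2}$. Hence (2) achieves the rates (1) with $\kappa=(d+1)/2$, up to logarithms.*

*Proof.* It suffices to consider small $v$. Take a finite atlas. Each $t\in\Omega$ can be written as $\phi(0)$, where $\phi$ maps a closed Euclidean ball $K\subset\mathbb R^d$ of fixed radius into $\Omega$. The point $0\in K$ may lie on $\partial K$. Uniformly in $t$, the derivatives of $\phi$ are bounded and $\|f\circ\phi\|_{L_2(K)}\lesssim\|f\|_\rho$. With $L:=D\phi(0)$, put

$$C_i:=\{z\in K:|z|\le\sqrt v,\ |(Lz)_i|\le v\},\qquad i=1,\dots,m.$$

We claim that $|C_i|\gtrsim v^{(d+1)/2}$. The $i$th row of $L$ is a bounded multiple of a unit vector $e$. For a small constant $c$, choose $z_0\in K$ with $|z_0|\le cv$ at distance at least $cv$ from $\partial K$. For $|\tau|\le cv/2$, the section of $K$ through $z_0+\tau e$ orthogonal to $e$ is a ball of radius $\gtrsim\sqrt v$. Its part within distance $\sqrt v/2$ of that point lies in $C_i$ and has $(d-1)$-volume $\gtrsim v^{(d-1)/2}$. Integration over $\tau$ proves the claim.

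Apply lemma 4 to the sets $C_i$, each repeated $r:=\lceil2s\rceil$ times. Then $\|\mu\|_{L_1}\lesssim1$ and $\|\mu\|_{L_2}^2\lesssim v^{-(d+1)/2}$. It remains to check the assumption of lemma 3 for the image $\nu$ of $\delta_0-\mu$ under $\phi$.

Clearly $|\hat\nu|\lesssim1$. Suppose that $\theta:=\sqrt{v\omega(\xi)}\le1$, and let $\xi_i$ be an entry of largest modulus. Then $|\xi_i|\le\omega(\xi)$, and $|\xi_j|\le\sqrt{\omega(\xi)}$ for $j\ne i$. On $K\cap\{|z|\le\sqrt v\}$, first derivatives along vectors from $C_i$ are $\lesssim v$ for $\phi_i$ and $\lesssim\sqrt v$ for the other components. They are therefore $\lesssim\theta$ for $\xi\cdot\phi$. Derivatives of $\xi\cdot\phi$ of order $2\le j\le r$ along such vectors are $\lesssim\omega(\xi)v^{j/2}\le\theta^j$.

Thus the $r$th derivatives of $e^{i\xi\cdot\phi}$ along vectors from $C_i$ are $\lesssim\theta^r$. In (11), we use this for the $r$ differences belonging to $C_i$ and bound each other difference by a factor two. This gives $|\hat\nu(\xi)|\lesssim\theta^r\le(v\omega(\xi))^s$. □

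The next theorem shows that the loss against the cube is typical. It rests on the size of caps, which also governs the approximation of convex bodies by random polytopes [4].

**Theorem 5 (Generic position).** *Let $\rho_0$ be supported in the ball inscribed in $[0,1]^m$, and let $\rho$ be its image under a rotation about the center. The following holds for almost every rotation.*

1. *If $\rho_0$ has a bounded Lebesgue density, then $R_\infty\gtrsim r_\infty(\frac{m+1}2)$ for all $n$, and $R_2\gtrsim n^{-1-\frac{2(2s-1)}{m+1}}$ for infinitely many $n$.*
2. *If $\rho_0$ is a smooth design of dimension $m$, then $R_2\approx r_2(\frac{m+1}2)$ and $R_\infty\approx r_\infty(\frac{m+1}2)$.*
3. *If $\rho_0$ is a smooth design of dimension $d\ge2$ without boundary, then $r_2(\frac d2)\lesssim R_2\lessapprox r_2(\frac{d+1}2)$, and likewise for $R_\infty$.*

*Proof.* By Alexandrov's theorem [25], a convex function has a second order Taylor expansion at almost every point. Since support functions are convex and homogeneous, for almost every rotation the function $h(u):=\max_{x\in\Omega}u\cdot x$ satisfies

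$$h(e_1+w)\le h(e_1)+z\cdot w+C|w|^2\qquad(|w|\le1)$$

with some $z$ and $C$. Consider the cap $\Omega_\delta:=\{x\in\Omega:x_1\ge h(e_1)-\delta\}$. Its points satisfy $(x-z)\cdot w\le\delta+C|w|^2$. Taking $|w|=\sqrt\delta$ shows that $\Omega_\delta$ has diameter $\lesssim\sqrt\delta$. Consequently $\rho(\Omega_\delta)\lesssim\delta^\kappa$, with $\kappa=(m+1)/2$ in cases 1 and 2, and $\kappa=d/2$ in case 3.

Let $t\in\Omega_0$, and let $B$ have $(b_1,\dots,b_m)=(v,1,\dots,1)$. Apply part 2 of lemma 2 with $v=cn^{-1/\kappa}$ and, if $\sigma>0$, with $v=c(\sigma^2/n)^{1/(2s-1+\kappa)}$. This gives $R_\infty\gtrsim r_\infty(\kappa)$.

In cases 2 and 3 we also have $\rho(\Omega_\delta)\gtrsim\delta^\kappa$. In case 2 this follows from an interior tangent ball at $t$. In case 3 it holds because $t$ is a critical point of $x_1$ on $\Omega$. Moreover, by Sard's theorem, a nonconstant coordinate has a density bounded above and below on some interval. Lemma 2 therefore gives $R_2\gtrsim r_2(\kappa)$. The upper bounds are theorem 4.

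It remains to bound $R_2$ in case 1. Choose $\delta_j$ with $\rho(\Omega_{\delta_j})=2^{-j}$. Then $\delta_j\to0$ and $\delta_j\gtrsim2^{-j/\kappa}$. Hence $\eta_j:=\delta_j-\delta_{j+1}\gtrsim2^{-j/\kappa}$ for infinitely many $j$. Take a smooth step function of $x_1$ which vanishes on $\Omega\setminus\Omega_{\delta_j}$ and equals $c\eta_j^{s-1/2}$ on $\Omega_{\delta_{j+1}}$. Since $s>1/2$, scaling shows that it lies in the unit ball of $H$ for small $c$. Now apply part 1 of lemma 2 with $n=2^j$. □

### 4.4 Optimal sampling

In surrogate modelling, the user can choose the sampling distribution. Let $\Omega\subset[0,1]^m$ be a convex body with uniform distribution $\rho$. We define $\rho^*$ by the following procedure.

1. Choose a subset $J\subset\{1,\dots,m\}$ uniformly at random.
2. Draw the coordinates outside $J$ uniformly from the projection of $\Omega$ onto these coordinates.
3. Draw the coordinates in $J$ uniformly from the resulting section of $\Omega$.

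Let $a_J(t)$ be the $\#J$-dimensional volume of $\Omega\cap(t+\mathbb R^J)$, with $a_\emptyset=1$, and put $a(t):=\min_Ja_J(t)$. All projections have volume at most one. So the density $\varrho$ of $\rho^*$ satisfies

$$\varrho(t)\ge\frac{2^{-m}}{a(t)}\ge\frac{2^{-m}}{|\Omega|} \tag{16}$$

in the interior of $\Omega$.

**Lemma 6.** *For every $t\in\Omega$ and every box $B$, we have $|(t+B)\cap\Omega|\ge4^{-m}v(B)\,a(t)$.*

*Proof.* We show that every log-concave function $\varphi$ supported in $[-1,1]^m$ satisfies

$$\int_B\varphi\ge4^{-m}v(B)\min_J\int_{\mathbb R^J}\varphi,$$

where the integral for $J=\emptyset$ is $\varphi(0)$. The lemma is the case $\varphi=\mathbf 1_{\Omega-t}$.

In one variable, $\varphi$ is nondecreasing up to some $\tau\in[-1,1]$ and nonincreasing afterwards. If $|\tau|\ge b_1/2$, then $\varphi\ge\varphi(0)$ on a subinterval of $B$ of length $b_1/2$. Otherwise $B$ contains $[\tau-b_1/2,\tau+b_1/2]$, which carries at least the fraction $b_1/4$ of $\int\varphi$.

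In general, write $B=[-b_1,b_1]\times B'$. Marginals of log-concave functions are log-concave [24]. We can therefore apply the univariate case to $x_1\mapsto\int_{B'}\varphi(x_1,x')\,dx'$, and then the induction hypothesis to $\varphi(0,\cdot)$ and to $\int\varphi(x_1,\cdot)\,dx_1$. □

**Theorem 6 (Restoring the rates of the cube).** *Let $\|g\|_H\le1$, let the points be drawn from $\rho^*$, and choose the parameters as in (6) and (10). The following bounds hold with constants independent of the convex body $\Omega$.*

1. *With the weight $w=2^{-m}/(|\Omega|\varrho)$ in (2), we have $\mathbb E\|f_{\mathcal Z}-g\|_\rho^2\lessapprox r_2(1)$.*
2. *Without weights, we have $\mathbb E\|f_{\mathcal Z}-g\|_\Omega^2\lessapprox r_\infty(1+\epsilon)$ for every $\epsilon>0$, with constants depending on $\epsilon$.*

*Proof.* By (16), we have $w\le a/|\Omega|\le1$, and by definition $w\,d\rho^*=2^{-m}d\rho$. Lemma 6 gives $\Phi_t(v)\gtrsim v\,w(t)$. The proof of (14) did not use the diameter of $\Omega$. So (14) yields the weighted form of (8) with $\Psi(v)=v$, uniformly in $\Omega$. Remark 1 proves the first assertion.

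For the second one, fix an integer $N\ge(m+1)/\epsilon$. We prove (8) for $\rho^*$ with $\Psi(v)=v^{1+\epsilon}$, and may assume $v\le1/2$. The boxes with $b_i=v^{j_i/N}$, where $j\in\mathbb N_0^m$ and $|j|_1=N+m$, form a $v$-admissible family. Their number does not depend on $v$, and their size is $v^{1+m/N}$. For interior $t$, lemmas 5 and 6 give a function $\mu_t$ on $\Omega$ with

$$\Big|f(t)-\int_\Omega f\mu_t\Big|\lesssim E_v(f),\qquad\|\mu_t\|_{L_1}\lesssim1,\qquad\|\mu_t\|_{L_2}^2\lesssim\frac{v^{-1-m/N}}{a(t)}.$$

Let $M(\tau)$ be the supremum of $|f|$ over the interior points with $a\ge\tau$. It is zero for $\tau>a^*$, where $a^*$ is the supremum of $a$ over the interior. Put $\tau':=\tau v^{-1/N}$ and split the integral into $\{a<\tau'\}$ and $\{a\ge\tau'\}$. By (16), $\int_{\{a<\tau'\}}f^2\le2^m\tau'\|f\|_{\rho^*}^2$. Using the $L_2$ bound for $\mu_t$ on the first set and the $L_1$ bound on the second, we get

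$$M(\tau)\lesssim v^{-(1+\epsilon)/2}\|f\|_{\rho^*}+E_v(f)+M(\tau v^{-1/N}). \tag{17}$$

Let $\theta:=v^{s/\gamma}$ and $\tau_0:=\theta^ma^*/2$. Starting at $\tau_0$, the last term of (17) vanishes after at most $N(ms/\gamma+1)+1$ iterations. Thus $M(\tau_0)$ is bounded by a constant times the first two terms.

Finally, fix an interior point $t_0$ with $a(t_0)\ge a^*/2$. For any $t\in\Omega$, the interior point $t':=(1-\theta)t+\theta t_0$ satisfies $a(t')\ge\tau_0$ by convexity. Moreover, $|f(t)-f(t')|\lesssim v^s\|f\|_H$ by Hölder continuity. This proves (8), and corollary 1 applies. □

## 5 Examples

We now evaluate $\Phi$ for uniform distributions on specific domains. Constants may depend on the domain.

### Polytopes

**Proposition 1.** *Let $\Omega$ be an $m$-dimensional convex polytope. For a vertex $t$ and a nonempty set $I\subset\{1,\dots,m\}$, let $F_I(t):=\{x\in\Omega:x_i=t_i\text{ for }i\in I\}$. Then $\Phi(v)\sim v^\kappa$ with*

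$$\kappa=\max_{t,I}\frac{m-\dim F_I(t)}{\#I}.$$

*Proof.* Take $b_i=h$ for $i\in I$ and $b_i=1$ otherwise. By Hoffman's error bound for linear inequalities [16], the set $(t+B)\cap\Omega$ lies within distance $\lesssim h$ of $F_I(t)$. Its volume is therefore $\lesssim h^{m-\dim F_I(t)}$. This gives $\Phi(v)\lesssim v^\kappa$.

Conversely, let $B$ be any box, say with $b_1\le\dots\le b_m\le b_{m+1}:=1$. The log-concave function $t\mapsto\rho(t+B)$ attains its minimum over $\Omega$ at a vertex $t$. Put $F_0:=\Omega$, $F_j:=F_{\{1,\dots,j\}}(t)$ and $c_j:=m-\dim F_j\le\kappa j$.

Choose a basis of $\mathbb R^m$ which contains $c_j-c_{j-1}$ vectors from $F_{j-1}-t$ for each $j$. It depends only on the vertex and the ordering of the sides. For such a vector $u$, the point $t+b_ju$ lies in $(t+B)\cap\Omega$. Together with $t$, these points span a simplex of volume

$$\gtrsim\prod_jb_j^{c_j-c_{j-1}}=\prod_j(b_j/b_{j+1})^{c_j}\ge\prod_j(b_j/b_{j+1})^{\kappa j}=v(B)^\kappa.\qquad\square$$

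In particular, $\kappa=m$ as soon as one coordinate attains its maximum at a single point. This is the case for the standard simplex and for almost every rotation of any polytope. For fixed $\sigma>0$, the maximum norm rate is then $n^{-(2s-1)/(2s-1+m)}$. Up to logarithms, this is Stone's rate [26] for *isotropic* Hölder smoothness $s-1/2$.

### Balls

**Proposition 2.** *For an $\ell_\alpha$ ball with $1\le\alpha<\infty$, we have $\Phi(v)\sim v^\kappa$ with $\kappa=1+(m-1)/\alpha$.*

*Proof.* After scaling, we consider the unit ball around the origin. The cap $\{x_1\ge1-v\}$ has volume $\sim v^\kappa$, which gives the upper bound.

For the lower bound, assume $t_1\ge\dots\ge t_m\ge0$. If $t_1\le1/(2m)$, then $t+B/(2m)$ lies in the ball. Otherwise, let $t_1-x_1\in[b_1/(8m),b_1/(4m)]$. Then $t_1^\alpha-x_1^\alpha\gtrsim b_1$. So $x$ lies in the ball whenever $|x_i|\le\max\{t_i,cb_1^{1/\alpha}\}$ for all $i\ge2$. Hence

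$$\rho(t+B)\gtrsim b_1\prod_{i\ge2}\min\{b_i,b_1^{1/\alpha}\}\ge v(B)\,b_1^{(m-1)/\alpha}\ge v(B)^\kappa.\qquad\square$$

For $s=2$, the smoothness used in the experiments of [5], we obtain the following optimal mean square rates for noiseless data, up to logarithms.

| Design | $m=2$ | $m=10$ |
|---|---|---|
| Uniform on the cube | $n^{-4}$ | $n^{-4}$ |
| Uniform on the Euclidean ball | $n^{-3}$ | $n^{-17/11}$ |
| Uniform on the simplex or a generically rotated cube | $n^{-5/2}$ | $n^{-13/10}$ |

Sampling from $\rho^*$ achieves $n^{-4}$ on all of these domains.

### Coupling the grid and the data

In the examples above, the density is bounded. The proof of corollary 1 then also allows $\lambda\sim r_2(\kappa)$ and $2^{-2sk}\sim\lambda$. The optimal mean square rate is thus reached with

$$N_k\approx r_2(\kappa)^{-1/(2s)}. \tag{18}$$

Up to logarithms, no smaller search space suffices, since already the univariate Kolmogorov widths are of order $N^{-s}$. For $\kappa=1$, (18) agrees with the couplings of [5] up to logarithms.

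On other domains, (18) can lie far outside the stability regime of [5, 7]. That regime requires $\|h\|_\Omega^2\le n\|h\|_\rho^2$ for all $h\in V_k$. On the standard simplex, the spline $(x_1-1+2^{-k})_+^p$ is supported on a set of mass $2^{-km}$. So the condition forces $2^{km}\le n$, just as for a full grid. In contrast, (18) gives $2^{km}\approx n^{(m+2s-1)/(2s)}$ for noiseless data. The penalty in (2) is what allows our analysis to use these finer grids.

### The role of convexity

Corollary 2 does not extend to all designs. Let $m=2$, and let $\rho$ be the image of the uniform distribution on $[0,1]$ on the graph of a function with slopes in $[\frac12,\frac32]$. Then $\Phi(v)\sim v$. Suppose the function equals the identity outside an interval of length $1/n$ and deviates from it by $1/(4n)$ at the midpoint. Part 1 of lemma 2 with $f=c(x_2-x_1)$ gives $R_\infty\gtrsim n^{-2}$ for noiseless data. For $s>3/2$, this exceeds the value $n^{1-2s}$ predicted by boxes.

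## 6 Conclusion

We determined the minimax rates of regression with mixed smoothness for all convex designs, and for smooth domains in generic position, up to logarithmic factors. Regularized least squares on a standard sparse grid with splines of sufficiently high degree attains them, so no other algorithm has a better exponent. For a fixed positive noise level, the mean square exponent is that of the cube. For noiseless data, and in the maximum norm, the exponents typically depend on the dimension. This loss comes from the lack of samples near a few extreme parts of the boundary, and the distribution $\rho^*$ removes it on every convex body.

Several questions remain open. We have not identified the exact powers of the logarithms, and the $\epsilon$ in theorem 6 may be unnecessary. For manifolds without boundary, theorem 5 leaves a gap between $\kappa=d/2$ and $\kappa=(d+1)/2$. Finally, it would be interesting to know for which nonconvex domains the box formula (15) remains true.
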